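\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\bin}{b_{\mathrm{in}}}
\newcommand{\bout}{b_{\mathrm{out}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gather}{\textsc{Gather}}

\begin{document}

\title{Nearly Tight Bounds for Single-Path Embeddings\\ of Virtual Networks in the Hose Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A virtual network (VNet) in the hose model limits only the total traffic that each terminal sends and receives. Under single-path routing, the provider fixes one path for every ordered pair of terminals and reserves enough bandwidth for all traffic within these limits. Such VNets can be admitted and embedded online with logarithmic capacity augmentation, but the known algorithm calls an oracle that does not run in polynomial time.

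This article determines, up to a $\log\log$ factor in the exponent, how much augmentation an efficient algorithm needs in undirected networks with edge capacities. Let $N$ bound the number of nodes, and let all capacities, hose bounds and benefits lie in $[1,N]$. For permanent requests, we give a deterministic online algorithm that spends time polynomial in $N$ per request, earns half of the optimal benefit, and augments capacities by $2^{O(\sqrt{\log N\log\log N})}$. Under the Exponential Time Hypothesis, augmentation $2^{\Omega(\sqrt{\log N/\log\log N})}$ is necessary, even for a single request. The same two bounds hold for approximating the minimum congestion of a single request.
\end{abstract}

\section{Introduction}

A provider that hosts virtual networks (VNets) on a shared substrate network has to decide which requests to admit and where to route them. Even, Medina, Schaffrath and Schmid~\cite{EMSS} showed that one primal-dual algorithm, called GVOP, makes these decisions competitively for many service models. GVOP leaves the routing to an oracle that finds a cheap embedding within the capacities. For hose traffic with single-path routing, they had no polynomial-time oracle.

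This is the basic service model of virtual private networks: the customer need not predict a traffic matrix, and packets stay in order. We ask what an efficient provider can guarantee in it. The answer lies strictly between the polylogarithmic and the polynomial, under standard complexity assumptions.

\subsection{VNet Specification and Service Model}

\paragraph{Traffic} In the hose model~\cite{Duf,FST}, each terminal declares an ingress bound and an egress bound. Every traffic matrix that respects the bounds must be served. The bounds may differ between terminals, and they may exceed the capacities of some links.

\paragraph{Routing} Traffic from $u$ to $v$ follows one path, which does not depend on the traffic matrix. Paths with a common sender can share a reservation on a link, and so can paths with a common receiver. A good embedding may switch between these two kinds of sharing many times along one path.

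\subsection{Previous Work}

GVOP builds on the online routing algorithm of Awerbuch, Azar and Plotkin~\cite{AAP} and on the primal-dual scheme of Buchbinder and Naor~\cite{BN}. Even and Medina~\cite{EM} extended it to oracles that violate capacities.

Without capacities, single-path hose embeddings of nearly minimum cost can be found efficiently~\cite{GKR}, and a tree is optimal if the bounds are symmetric~\cite{GOS}. With capacities, feasibility is NP-hard~\cite{GKKRY}. The two usual benchmarks are then of little help. Trees can be polynomially worse than the optimum: on an $n$-node grid with unit capacities and bounds, they have congestion $\Omega(n)$, while row-column routing achieves $O(\sqrt n)$. Multipath routing, which is solvable by linear programming~\cite{ER}, can be polynomially better: on a bounded-degree expander it has logarithmic congestion, while single paths need $\Omega(\sqrt n)$~\cite{BH,KKT}. For the same reason, R\"acke's oblivious routing~\cite{Rac} does not solve the problem directly. We know of no earlier $N^{o(1)}$-approximation for arbitrary capacities and hose bounds.

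For a fixed traffic matrix, single-path congestion can be approximated within $O(\log n/\log\log n)$~\cite{RT}. Al-Najjar, Ben-Ameur and Leguay~\cite{ABL} proved superconstant hardness for general traffic polytopes under dynamic multipath routing. Shepherd and Vetta~\cite{SV} proved polynomial hardness for unsplittable throughput and for confluent flows when demands may exceed capacities. The closest precursor of our lower bound is the Label Cover hardness of undirected single-pair capacitated network design, due to Chakrabarty et al.~\cite{CKLN}. That problem has edge costs, and its capacities must be respected exactly.

\subsection{Our Contribution}

We show that the augmentation achievable in polynomial time is $2^{(\log N)^{1/2\pm o(1)}}$, unless NP has quasi-polynomial algorithms.

For the upper bound, we view the sender--receiver pairs as the cells of a matrix, and we move rectangular blocks of cells. Each block shape has its own graph, which is assembled from the R\"acke trees of the next smaller shapes. The core of the analysis is a carrying argument for flows written in base $K$. It shows that a fixed greedy procedure on these trees never uses much more capacity than \emph{any} embedding of the request would. No min-cost oracle is needed.

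For the lower bound, we build a network in which cheating on a two-prover game triples the length of a route. Substituting the network into itself multiplies these losses.

\subsection{Article Organization}

Section~\ref{sec:problem} defines the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:frame} develops the tree framework, and Section~\ref{sec:appl} applies it to hose requests. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:disc} lists open questions.

\section{Problem Definition}\label{sec:problem}

The substrate is a connected simple undirected graph $G=(V,E)$ with edge capacities $c_e$. A request $r$ consists of terminals $U\subseteq V$, bounds $\bin(u)$ and $\bout(u)$ for $u\in U$, and a benefit $b_r$. A sufficiently large number $N\ge|V|$ is known in advance, and all capacities, bounds and benefits lie in $[1,N]$. \emph{Polynomial time} means polynomial in $N$ per request.

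A traffic matrix is \emph{allowed} if each terminal $u$ sends at most $\bin(u)$ and receives at most $\bout(u)$. An \emph{embedding} specifies a simple path $P_{uv}$ for each ordered pair of terminals, with $P_{uu}$ trivial. Its \emph{reservation} $y_e$ is the maximum, over allowed matrices, of the traffic on paths through $e$. Its \emph{congestion} is $\max_e y_e/c_e$. It is \emph{valid} if $y\le c$.

Requests arrive one at a time. Each is rejected or embedded irrevocably, and an embedded request stays forever. Reservations of different requests add up. We use the benchmark of~\cite{EMSS}.

\begin{definition}
A \emph{fractional solution} gives nonnegative coefficients to valid embeddings. The coefficients of each request sum to at most $1$, and the weighted sum of all reservations is at most $c$. Its benefit is the corresponding weighted sum of benefits. An online algorithm is \emph{$(\alpha,\beta)$-competitive} if it always earns at least $1/\alpha$ times the benefit of every fractional solution, and its total reservation is at most $\beta c$.
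\end{definition}

Both of our bounds use the following standard description of reservations.

\begin{lemma}\label{lem:cover}
The reservation $y_e$ is the minimum of $\bin(R_e)+\bout(C_e)$ over all sets $R_e,C_e\subseteq U$ such that $e\in P_{uv}$ implies $u\in R_e$ or $v\in C_e$.
\end{lemma}
\begin{proof}
Join a source to each sender $u$ with capacity $\bin(u)$, and join each receiver $v$ to a sink with capacity $\bout(v)$. Add an arc of infinite capacity from sender $u$ to receiver $v$ whenever $e\in P_{uv}$. The maximum flow is $y_e$, and the finite cuts are the pairs $(R_e,C_e)$.
\end{proof}

\section{The Main Result}\label{sec:main}

\begin{theorem}\label{thm:upper}
Let $\beta=2^{O(\sqrt{\log N\log\log N})}$. In the model of Section~\ref{sec:problem}, there is a deterministic polynomial-time $(2,\beta)$-competitive online algorithm.
\end{theorem}

\begin{coro}\label{cor:approx}
The minimum congestion of an embedding of one request can be approximated within $2^{O(\sqrt{\log N\log\log N})}$ in deterministic polynomial time.
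\end{coro}

\begin{theorem}\label{thm:lower}
Consider one request in which $\bin=\bout$ and the bounds take only two values. No deterministic polynomial-time algorithm distinguishes minimum congestion at most $1$ from minimum congestion greater than $g$, in each of the following cases:
\begin{enumerate}
\item[(i)] $g$ is any constant, and $\mathrm{P}\ne\mathrm{NP}$;
\item[(ii)] $g=2^{(\log N)^{1/2-\varepsilon}}$ for any fixed $\varepsilon\in(0,1/2)$, and $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$;
\item[(iii)] $g=2^{\gamma\sqrt{\log N/\log\log N}}$ for a suitable constant $\gamma>0$, and the Exponential Time Hypothesis holds.
\end{enumerate}
In each case, no deterministic polynomial-time algorithm is $(\alpha,g)$-competitive for any finite $\alpha$.
\end{theorem}

Theorem~\ref{thm:upper} and Corollary~\ref{cor:approx} are proved in Sections~\ref{sec:frame} and~\ref{sec:appl}. Throughout these two sections,
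\[
L=\Big\lceil\sqrt{\log N/\log\log N}\,\Big\rceil
\qquad\text{and}\qquad
K=\lceil N^{1/L}\rceil .
\]
Thus $K^L\ge N$, and both $K$ and $(\log N)^{O(L)}$ are $2^{O(\sqrt{\log N\log\log N})}$.

\section{A Framework of Stacked Trees}\label{sec:frame}

\subsection{Flows and Decomposition Trees}

A \emph{flow} in a multigraph is an integer-valued function on its edges, which are oriented arbitrarily. We do not require conservation. The \emph{boundary} $\partial f$ lists the net inflow at each vertex, and it is zero at vertices outside the graph. We write $\chi_x$ for the unit vector of a vertex $x$. In a tree, $\pi_{xx'}$ is the unit flow from $x$ to $x'$.

A \emph{tree over} a multigraph $H$ has the vertices of $H$ as its leaves, and its inner nodes are new. Edge weights $w$ on $H$ induce weights on the tree: $w(e)$ is the total weight of the edges of $H$ whose ends are separated by the tree edge $e$. The flow on a tree edge is the sum of the boundary over one of its sides. This gives two facts.
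\begin{enumerate}
\item[(F1)] Every flow $f$ in $H$ has a unique \emph{projection}, the flow in the tree with the same boundary. Its absolute value on $e$ is at most the sum of $|f|$ over the edges separated by $e$.
\item[(F2)] If the boundary of a flow in a tree is divisible by $K$, then so is the flow.
\end{enumerate}

We use the decomposition of R\"acke~\cite{Rac}, in the polynomial-time version of Bienkowski, Korzeniowski and R\"acke~\cite{BKR}. See~\cite[Section~2.1]{RS} for an account of the random map.

\begin{theorem}[\cite{Rac,BKR}]\label{thm:racke}
Let $H$ have size $N^{O(1)}$ and weights in $\{0\}\cup[1,N^{O(1)}]$. In deterministic polynomial time one can compute a tree $T$ over $H$, with at most $2|V(H)|$ nodes and height $O(\log N)$, that has the following property. There are a random map $\varphi:V(T)\to V(H)$ that fixes the leaves and, for each tree edge $e=xx'$ of positive weight, a random path $Q_e$ from $\varphi(x)$ to $\varphi(x')$, such that
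\[
\sum_{e} w(e)\Pr[e'\in Q_e]\le\rho\, w(e')\quad\text{for all }e'\in E(H),
\qquad\text{where }\rho=(\log N)^{O(1)}.
\]
\end{theorem}

If the edges of positive weight do not connect $H$, we join the trees of the components to a new root by edges of weight zero.

\subsection{Arrays of Trees}

Let $[x]=x$ if $x\ge1$, and $[x]=0$ otherwise. Suppose we are given weighted \emph{base graphs} $B_{ij}$, for $0\le i,j\le L$, on a common vertex set $V_0$. An \emph{array} consists of multigraphs $H_{ij}$ and trees $T_{ij}$, built in order of increasing $i+j$:
\begin{itemize}
\item $H_{ij}$ is the edge-disjoint union of $B_{ij}$, a copy of $T_{i-1,j}$ and a copy of $T_{i,j-1}$. A tree with a negative index is omitted. A copy has the same nodes as the original, and an edge of weight $w$ has weight $[5w/K]$ in the copy.
\item $T_{ij}$ is a tree over $H_{ij}$, with the induced weights.
\end{itemize}
The definition is symmetric in $i$ and $j$.

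Informally, a weight in $H_{ij}$ counts the blocks of $K^i$ senders and $K^j$ receivers that the edge can carry. A block can travel as $K$ smaller blocks, which explains the division by $K$. The operator $[\cdot]$ disables edges that cannot carry a whole block.

\subsection{Generic Gathering Algorithm}

Algorithm~\ref{alg:gather} collects $K^I$ items at one node, using the trees $T_{0J},\dots,T_{IJ}$. An \emph{$i$-bundle} is a set of $K^i$ items that have been merged and now move together.

\begin{algorithm}[ht]
Input: integers $0\le I,J\le L$; $K^I$ items placed at vertices of $V_0$; optionally, a target $z\in V_0$.
\begin{enumerate}
\item For each round $i=0,\dots,I-1$:
\begin{enumerate}
\item If there is a target, root $T_{iJ}$ at $z$. Otherwise root it at a node such that every subtree below it holds at most half of the $i$-bundles.
\item Visit the nodes bottom-up. At each node, merge the $i$-bundles found there, $K$ at a time, into $(i+1)$-bundles, which stay at the node. Move the remaining $i$-bundles, fewer than $K$, to the parent.
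\end{enumerate}
\item If there is a target, then in round $I$ move the $I$-bundle to $z$ along $T_{IJ}$.
\end{enumerate}
\caption{\Gather.}\label{alg:gather}
\end{algorithm}

No $i$-bundle is left over at the root, because their number is a multiple of $K$. The nodes of $T_{iJ}$ are leaves of $T_{i+1,J}$, so the next round is well defined.

To analyze \Gather, let $s$ be the position of a uniformly random item. Let $t$ be the target if there is one, and otherwise the position of a second, independent random item. A \emph{random flow} is a flow that depends on the chosen items. For $m\ge1$ put
\[
\|f\|_m(e)=\max\big\{\max|f(e)|,\ m\,\Ex|f(e)|\big\},
\]
where the inner maximum is over all outcomes. This quantity satisfies the triangle inequality. Since flows are integral, it is either $0$ or at least $1$.

\begin{definition}
A \emph{certificate} consists of random flows $f_0,\dots,f_J$ (the \emph{private} flows) and $g_0,\dots,g_J$ (the \emph{shared} flows) such that:
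\begin{enumerate}
\item[(C1)] $\sum_{j=0}^J K^j(\partial f_j+\partial g_j)=K^J(\chi_t-\chi_s)$ in every outcome;
\item[(C2)] $f_j$ is a flow in $B_{0j}$, and $\|f_j\|_{K^I}\le w$;
\item[(C3)] $g_j$ uses only edges that appear in each of $B_{0j},\dots,B_{Ij}$, and $K\max|g_j|\le w$ in each of these graphs.
\end{enumerate}
\end{definition}

The private flows of all items must fit into the weights together. A shared flow only has to fit on its own, with a factor $K$ to spare.

\begin{theorem}\label{thm:gather}
Consider any array, with any choice of the trees. If a certificate exists, then \Gather\ moves at most $2w(e)$ bundles across each tree edge $e$.
\end{theorem}

\begin{proof}
We keep the shared flows and rebuild the private flows after each round. Let $m=K^{I-i}$ be the number of $i$-bundles. At the start of round $i$ we maintain the following invariant:
\begin{quote}
(C1) holds for the current positions $s$ and $t$, and $\|f_j\|_m\le w$. The flow $f_j$ lies in $B_{0j}$ if $i=0$, and otherwise in the copy of $T_{i-1,j}$ inside $H_{ij}$.
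\end{quote}
For $i=0$ this is the certificate. We will use several times that a quantity in $\{0\}\cup[1,\infty)$ that is at most $5w/K$ is also at most $[5w/K]$.

\medskip\noindent\emph{Step 1: carrying.}
For $j=0,\dots,J$ we define a private carry $k_j$ and a shared carry $q_j$. We start with $k_0=q_0=0$. For $j>0$, the carries will be flows in the copy of $T_{i,j-1}$ inside $H_{ij}$, with $\|k_j\|_m\le w$ and $K\max|q_j|\le w$.

Let $h_j$ and $p_j$ be the projections of $f_j+k_j$ and $g_j+q_j$ to $T_{ij}$. In each sum, the two terms use disjoint edges of $H_{ij}$. Hence (F1) gives
\begin{equation}\label{eq:hp}
\|h_j\|_m\le w
\qquad\text{and}\qquad
K\max|p_j|\le w
\qquad\text{on }T_{ij}.
\end{equation}
We show along the way that
\begin{equation}\label{eq:partial}
K^j\,\partial(h_j+p_j)=\sum_{l\le j}K^l(\partial f_l+\partial g_l).
\end{equation}
This is clear for $j=0$. Suppose it holds for some $j<J$. By (C1), its right side is divisible by $K^{j+1}$. By (F2), the flow $h_j+p_j$ is therefore divisible by $K$. Separately for each outcome and each edge of $T_{ij}$, define
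\[
(f'_j,\ k_{j+1},\ q_{j+1})=
\begin{cases}
\big(h_j,\ 0,\ (h_j+p_j)/K\big) & \text{if } |h_j|\le|p_j|,\\[2pt]
\big(-p_j,\ (h_j+p_j)/K,\ 0\big) & \text{otherwise.}
\end{cases}
\]
Then $K(k_{j+1}+q_{j+1})=h_j+p_j$, which gives~\eqref{eq:partial} for $j+1$. Also $|k_{j+1}|\le2|h_j|/K$ and $|q_{j+1}|\le2|p_j|/K$. By~\eqref{eq:hp}, the new carries obey the required bounds in the copy of $T_{ij}$ inside $H_{i,j+1}$. Finally,
\begin{equation}\label{eq:fprime}
f'_j=h_j-Kk_{j+1}
\qquad\text{and}\qquad
|f'_j|=\min\{|h_j|,|p_j|\}.
\end{equation}
For $j=J$, equation~\eqref{eq:partial} and (C1) give
\begin{equation}\label{eq:top}
h_J+p_J=\pi_{st}\qquad\text{in }T_{iJ}.
\end{equation}

\noindent\emph{Step 2: the moves of round $i$.}
Let $e$ be an edge of $T_{iJ}$. Let $n(e)$ be the number of $i$-bundles that start below $e$, and let $M(e)$ be the number that cross it. In round $I$ we take $z$ as the root. In all rounds, $M(e)\le\min\{K,n(e)\}$.

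If $w(e)\ge K$, then $M(e)\le w(e)$. If $w(e)<K$, then $p_J(e)=0$ by~\eqref{eq:hp}. By~\eqref{eq:top}, $|h_J(e)|=1$ whenever $e$ separates $s$ from $t$. Now $s$ lies below $e$ with probability $n(e)/m$. Independently, $t$ lies above $e$ with probability at least $1/2$. So~\eqref{eq:hp} gives
\begin{equation}\label{eq:thin}
n(e)\le 2m\,\Ex|h_J(e)|\le2w(e)\qquad\text{whenever }w(e)<K.
\end{equation}
In both cases $M(e)\le2w(e)$.

\medskip\noindent\emph{Step 3: restoring the invariant.}
Let $i<I$, and let $s'$ and $t'$ be the positions after the round. Define
\[
f'_J=\pi_{s't'}-p_J=h_J+\pi_{tt'}-\pi_{ss'} .
\]
By~\eqref{eq:fprime}, $\partial f'_j=\partial f_j+\partial k_j-K\partial k_{j+1}$ for $j<J$. Since $\partial h_J=\partial f_J+\partial k_J$, the carries telescope:
\[
\sum_{j\le J}K^j\partial f'_j=\sum_{j\le J}K^j\partial f_j+K^J(\chi_{t'}-\chi_t-\chi_{s'}+\chi_s).
\]
Thus the flows $f'_j$ and $g_j$ satisfy (C1) for $s'$ and $t'$. It remains to show that $\|f'_j\|_{m/K}\le5w/K$ on $T_{ij}$, since $f'_j$ then fits into the copy of $T_{ij}$ inside $H_{i+1,j}$.

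For $j<J$, equations~\eqref{eq:hp} and~\eqref{eq:fprime} give
\[
\max|f'_j|\le\max|p_j|\le w/K
\qquad\text{and}\qquad
m\,\Ex|f'_j|\le m\,\Ex|h_j|\le w .
\]
For $j=J$, the second expression for $f'_J$ gives $m\,\Ex|f'_J|\le w+2M\le5w$. For the maximum we use the first expression. If $w(e)\ge K/2$, then $|f'_J(e)|\le1+w(e)/K\le3w(e)/K$. If $w(e)<K/2$, then $p_J(e)=0$, and $n(e)<K$ by~\eqref{eq:thin}. No $(i+1)$-bundle is then formed below $e$. So $e$ does not separate $s'$ from $t'$, and $f'_J(e)=0$.
\end{proof}

\section{Application to Hose Requests}\label{sec:appl}

\subsection{The Two Arrays}

A \emph{class} is a pair $(\mu,\nu)$ of powers of two in $[1,N]$. In a given request, the \emph{senders} of the class are the terminals with $\mu\le\bin<2\mu$. Its \emph{receivers} are those with $\nu\le\bout<2\nu$. There are $O(\log^2N)$ classes, and each ordered pair of terminals belongs to exactly one.

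Before any request arrives, we build two arrays for each class. All trees are chosen by Theorem~\ref{thm:racke}.
\begin{itemize}
\item The first array has $V_0=V$. If $i=0$, then $B^1_{ij}$ contains a \emph{row copy} of each $e\in E$, of weight $2K^2[c_e/\mu]$. If $j=0$, it contains a \emph{column copy} of each $e\in E$, of weight $2K^2[c_e/\nu]$. It has no other edges.
\item In the second array, $V_0$ consists of all nodes of the first. The graph $B^2_{ij}$ has the same row and column copies as $B^1_{ij}$. For every $j'\ge j$, it also has a copy of $T^1_{ij'}$ with weights multiplied by $2K$.
\end{itemize}

Every weight is $0$ or at least $1$. When $i+j$ increases by one, the largest number of vertices grows by a factor of at most $4$. The largest total weight grows by a factor $O(\log N)$, because the trees have logarithmic height. Hence all sizes and weights are $N^{O(1)}$, as Theorem~\ref{thm:racke} requires.

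Now keep all graphs and trees fixed. For $y\in\mathbb{R}_{\ge0}^E$, let $w_y$ be the weights that the same rules produce when $c$ is replaced by $y$. The actual weights are $w=w_c$.

\begin{lemma}\label{lem:add}
Suppose $y_k\le c$ and $\theta_k\ge0$ for all $k$, and $\sum_k\theta_ky_k\le c$. Then $w_{y_k}\le w$ for all $k$, and $\sum_k\theta_kw_{y_k}\le w$.
\end{lemma}
\begin{proof}
The weights are computed by nonnegative linear maps and by $[\cdot]$. Nonnegative linear maps preserve the two inequalities $x_k\le x$ and $\sum_k\theta_kx_k\le x$. So does $[\cdot]$. If $x<1$, then every $[x_k]$ is zero. If $x\ge1$, then $[x]=x$ and $[x_k]\le x_k$.
\end{proof}

\subsection{The Plan of a Request}

Fix a request $r$ and a class that has both senders and receivers in $r$. Let $K^I$ be the least power of $K$ that is at least the number of senders. Create $K^I$ \emph{rows}, and place between $1$ and $K$ of them at each sender. Create $K^J$ \emph{columns} at the receivers in the same way. We write $\bar u$ for the terminal of a row or column $u$.

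The \emph{plan} for this class has two stages:
\begin{enumerate}
\item Run \Gather\ on the rows in the first array, without a target. This uses the trees $T^1_{iJ}$. Let $z$ be the node where the rows end up.
\item Run \Gather\ on the columns in the second array, with target $z$ and with the roles of the two indices exchanged. This uses the trees $T^2_{Ij}$.
\end{enumerate}
Let $M_r(e)$ be the number of bundles moved across the tree edge $e$. The vector $M_r$ ranges over the trees of all classes. It depends only on $r$ and the substrate.

\begin{lemma}\label{lem:plan}
If $y$ is the reservation of any embedding of $r$, then $M_r\le2w_y$.
\end{lemma}

\begin{proof}
Fix a class and give both arrays the weights $w_y$. By Theorem~\ref{thm:gather}, it suffices to find a certificate for each stage.

Take optimal sets $R_e,C_e$ from Lemma~\ref{lem:cover}. Let $R'_e$ be the set of rows placed in $R_e$, and let $C'_e$ be the set of columns placed in $C_e$. At most $\lfloor y_e/\mu\rfloor$ senders of the class lie in $R_e$, and similarly for receivers. Hence
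\[
|R'_e|\le K[y_e/\mu]
\qquad\text{and}\qquad
|C'_e|\le K[y_e/\nu].
\]
So a row copy of $e$ has weight at least $2K|R'_e|$, and a column copy has weight at least $2K|C'_e|$.

\medskip\noindent\emph{First stage.}
For a row $u$, add up the unit flows along $P_{\bar u\bar v}$ over all columns $v$. The sum has boundary $\sum_v\chi_{\bar v}-K^J\chi_{\bar u}$. Write it as $a^u+d^u$, where $a^u$ is its restriction to the edges with $u\in R'_e$. On any other edge only columns of $C'_e$ contribute, so $|d^u(e)|\le|C'_e|$.

Since $|a^u|\le K^J$, we can expand $a^u=\sum_{j\le J}K^ja^u_j$ in base $K$ on each edge, with all digits of the same sign. Then $|a^u_j(e)|<K$, and $a^u_j(e)=0$ unless $u\in R'_e$.

Let $u$ and $u'$ be the random rows that determine $s$ and $t$. Put $f_j=a^u_j-a^{u'}_j$ on the row copies. Put $g_0=d^u-d^{u'}$ on the column copies, and $g_j=0$ for $j>0$. The terms $\sum_v\chi_{\bar v}$ cancel, so (C1) holds. Moreover, $\|f_j\|_{K^I}(e)\le2K|R'_e|$ and $K|g_0(e)|\le2K|C'_e|$. These are (C2) and (C3).

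\medskip\noindent\emph{Second stage.}
For $i<I$, let $\gamma_i$ be the flow in $T^1_{iJ}$ that records the moves of the $i$-bundles of rows. Put $\gamma_I=0$. By the first stage, $|\gamma_i|\le2w_y$. Also
\[
\sum_iK^i\partial\gamma_i=K^I\chi_z-\sum_u\chi_{\bar u}.
\]
For a column $v$, add up the reversed unit flows along $P_{\bar u\bar v}$ over all rows $u$. The sum has boundary $\sum_u\chi_{\bar u}-K^I\chi_{\bar v}$. As above, write it as $\sum_{i\le I}K^ia^v_i+d^v$. Here $|a^v_i(e)|<K$, the digit vanishes unless $v\in C'_e$, and $|d^v(e)|\le|R'_e|$.

Let $v$ be random. The private flows are $f_i=a^v_i$ on the column copies. The shared flows are $g_i=\gamma_i$, with $d^v$ on the row copies added to $g_0$. The two boundaries above sum to $K^I(\chi_z-\chi_{\bar v})$, which is (C1) with the indices exchanged. Condition (C2) holds because $\|f_i\|_{K^J}(e)\le K|C'_e|$. For (C3), we have $K|d^v(e)|\le K|R'_e|$. In addition, every $B^2_{ij}$ with $j\le J$ contains a copy of $T^1_{iJ}$ with weights $2Kw_y\ge K|\gamma_i|$.
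\end{proof}

\subsection{From Plans to Paths}

We first remove one tree. The proof uses the exponential potential of Aspnes et al.~\cite{AAFPW}.

\begin{lemma}\label{lem:one}
Let $T$ and $H$ be as in Theorem~\ref{thm:racke}, and let $\lambda\ge1$ be known. Sets $F\subseteq E(T)$ arrive online, and each tree edge $e$ lies in at most $\lambda w(e)$ of them. A deterministic polynomial-time algorithm replaces each $F$ by a set $F'\subseteq E(H)$ such that:
\begin{enumerate}
\item[(a)] leaves that are connected by $F$ are connected by $F'$;
\item[(b)] each $e'\in E(H)$ lies in at most $\rho'\lambda w(e')$ of the sets $F'$, where $\rho'=(\log N)^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Delete the edges of $H$ of weight zero, and put $\Lambda=\rho\lambda\ge1$. If $e'$ lies in $x$ of the sets produced so far, give it potential $(3/2)^{x/(\Lambda w(e'))}$. Its length is its potential divided by $\Lambda w(e')$. Since $\Lambda w(e')\ge1$, using $e'$ once more raises its potential by at most half of its length.

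Given $F$, choose a map $\psi:V(T)\to V(H)$ that fixes the leaves and minimizes $\sum_{xx'\in F}\mathrm{dist}(\psi(x),\psi(x'))$. Dynamic programming on $T$ finds such a map. Let $F'$ be the union of the corresponding shortest paths. Then (a) holds.

The length of $F'$ is at most the expected total length of the paths $Q_e$ with $e\in F$. Lengths only grow, so we may evaluate this bound with the final lengths. Let $\Phi$ be the final total potential. Summing over all $F$ and applying Theorem~\ref{thm:racke} gives
\[
\Phi-|E(H)|\le\tfrac12\sum_{e'}\lambda\rho\,w(e')\,\mathrm{length}(e')=\tfrac12\Phi .
\]
So $\Phi\le2|E(H)|$, and (b) holds with $\rho'=\rho\log_{3/2}(2|E(H)|)$.
\end{proof}

\begin{lemma}\label{lem:unfold}
Let $\lambda_0\ge1$ be known, and let requests with $\sum_rM_r\le\lambda_0w$ arrive online. A deterministic polynomial-time algorithm embeds all of them, with total reservation at most $\lambda_0K^3(\log N)^{O(L)}c$.
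\end{lemma}

\begin{proof}
We treat each class separately. The plan of a request defines nested partitions of its rows and of its columns into bundles. For $i>I$, let the set of all rows be the only $i$-bundle, and do the same for columns. An \emph{$(i,j)$-block} is the product of an $i$-bundle of rows and a $j$-bundle of columns.

Each $(i,j)$-block \emph{holds} a set of edges of $T^1_{ij}$ and a set of edges of $T^2_{ij}$. Initially, an edge crossed by a row bundle is held by the product of that bundle with all columns. An edge crossed by a column bundle is held by the product of all rows with that bundle. We also keep sets of terminals $R_e$ and $C_e$ for $e\in E$, initially empty. We maintain this invariant:
\begin{quote}
For each row $u$ and column $v$, the nodes $\bar u$ and $\bar v$ are connected by the edges held by blocks containing $(u,v)$, together with the substrate edges $e$ for which $\bar u\in R_e$ or $\bar v\in C_e$.
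\end{quote}
It holds initially, because both nodes are connected to $z$.

\medskip\noindent\emph{Removing the trees.}
We remove the trees in the reverse of the order in which they were built. Each tree has its own instance of Lemma~\ref{lem:one}, which persists across requests. To remove $T_{ij}$, replace the set $F$ that each $(i,j)$-block holds in it by $F'\subseteq E(H_{ij})$. The inner nodes of $T_{ij}$ lie on no other remaining edge, so part (a) preserves the invariant. Then pass on each edge of $F'$ according to its type:
\begin{itemize}
\item For a copy of an edge of $T_{i-1,j}$ or $T_{i,j-1}$ in the same array, give the original to the at most $K$ sub-blocks of that shape.
\item For a copy in $B^2_{ij}$ of an edge of $T^1_{ij'}$, give the original to the enclosing $(i,j')$-block.
\item For a row copy of $e$, the block has a single row $u$. Add $\bar u$ to $R_e$.
\item For a column copy of $e$, the block has a single column $v$. Add $\bar v$ to $C_e$.
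\end{itemize}
These steps also preserve the invariant. When no tree is left, we choose for each sender $\bar u$ and receiver $\bar v$ a simple path all of whose edges have $\bar u\in R_e$ or $\bar v\in C_e$.

\medskip\noindent\emph{The reservation.}
Define
\begin{align*}
\lambda^2_{ij}&=\lambda_0+5\rho'(\lambda^2_{i+1,j}+\lambda^2_{i,j+1}),\\
\lambda^1_{ij}&=\lambda_0+5\rho'(\lambda^1_{i+1,j}+\lambda^1_{i,j+1})+2K\rho'\sum_{j'\le j}\lambda^2_{ij'},
\end{align*}
where the superscript names the array and terms with an index above $L$ are zero. We run Lemma~\ref{lem:one} on each tree $T_{ij}$ with its value $\lambda_{ij}$.

The hypothesis of that lemma follows by induction along the removal order, counting blocks of all requests together. Consider an edge $e$ of $T_{ij}$. The plans give it to at most $\lambda_0w(e)$ blocks. Its copy in $H_{i+1,j}$ is used by at most $\rho'\lambda_{i+1,j}\cdot5w(e)/K$ blocks, and each passes $e$ to at most $K$ sub-blocks. The copy in $H_{i,j+1}$ is analogous. If $e$ belongs to the first array, its copies in the second have weight $2Kw(e)$ and account for the last term.

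The recurrences have depth $O(L)$, so all values are at most some $\lambda^*=\lambda_0K(\log N)^{O(L)}$. A substrate edge $e$ has $2(L+1)$ row copies, each of weight at most $2K^2c_e/\mu$. Every use of one adds less than $2\mu$ to $\bin(R_e)$. The same calculation applies to columns. Therefore
\[
\sum_r\big(\bin(R_e)+\bout(C_e)\big)\le16(L+1)K^2\rho'\lambda^*c_e .
\]
Summing over the $O(\log^2N)$ classes and applying Lemma~\ref{lem:cover} completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:approx}}

For admission control we use the following special case of~\cite[Theorem~2]{EMSS}. Suppose each request has a benefit of at least $1$ and a single demand vector, which is nonzero, nonnegative, integral and within the resource capacities. Then GVOP, which is deterministic, earns half of the optimal fractional benefit. It exceeds the capacities by a factor of at most $\log_2(1+3Sb_{\max})$, where $S$ is the largest sum of a demand vector and $b_{\max}$ is the largest benefit.

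\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The resources are the tree edges of positive weight, with capacities $2w$. When $r$ arrives, compute $M_r$. Reject $r$ if $M_r\not\le2w$. By Lemmas~\ref{lem:add} and~\ref{lem:plan}, such a request has no valid embedding. Accept $r$ if $M_r=0$. Otherwise let GVOP decide, with demand vector $M_r$.

Consider a fractional solution with coefficients $\theta_{rk}$ on embeddings with reservations $y_{rk}$. The same two lemmas give
\[
\sum_r\Big(\sum_k\theta_{rk}\Big)M_r\le2\sum_{r,k}\theta_{rk}\,w_{y_{rk}}\le2w .
\]
So it yields a fractional packing of the vectors $M_r$ with the same benefit, and we earn at least half of that benefit.

Since $S\le N^{O(1)}$, the accepted requests satisfy $\sum_rM_r\le\lambda_0w$ for a known $\lambda_0=O(\log N)$. Lemma~\ref{lem:unfold} embeds them online, with augmentation
\[
K^3(\log N)^{O(L)}=2^{O(\sqrt{\log N\log\log N})}.\qedhere
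\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
With at least two terminals, the optimum lies in $[1/N,N^2]$. For each power of two $\lambda\in[1/N,2N^2]$, build the arrays for the capacities $\lambda c$. The construction needs only that capacities are at most $N^{O(1)}$. The test $M_r\le2w$ succeeds whenever $\lambda$ is at least the optimum. Take the least $\lambda$ that passes, and apply Lemma~\ref{lem:unfold} with $\lambda_0=2$.
\end{proof}

\begin{rem}
If $\bin=\bout$, one may use the same path in both directions, for instance by keeping either one of $P_{uv}$ and $P_{vu}$. By Lemma~\ref{lem:cover}, applied with $R_e\cup C_e$ on both sides, this at most doubles the reservation.
\end{rem}

\section{A Nearly Matching Lower Bound}\label{sec:lower}

We first build a network whose edges have two parameters, and then turn it into a hose instance. Edges that represent labels also appear in~\cite{CKLN}. Charging dishonest routes for their length is an idea of Andrews~\cite{And}, and recursive substitution is a standard way to amplify a gap.

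\subsection{The Game}

It is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves a fixed positive fraction of the edges monochromatic~\cite{Pet}. We call these the \emph{yes-case} and the \emph{no-case}. Let the given graph have $n$ vertices, none of them isolated.

We use the repeated coloring game, as in~\cite{FHKS}. A \emph{left question} is an $\ell$-tuple of edges, and its label properly colors the two ends of each edge. A \emph{right question} is an $\ell$-tuple of vertices, and its label gives a color in each coordinate. A \emph{constraint} is a pair $xx'$ of a left and a right question that are incident in every coordinate. Two labels are \emph{consistent} if they agree in every coordinate.

Let $\mathcal{C}$ be the set of constraints, and let $\Sigma_x$ be the set of labels of $x$. Let $\delta(x)$ be the fraction of constraints that contain $x$. Every constraint has exactly $D=6^\ell$ consistent pairs of labels.

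In the yes-case, permuting the colors independently in each coordinate gives $D$ labelings that satisfy all constraints. Each label of $x$ occurs in a $1/|\Sigma_x|$ fraction of them. Each consistent pair of a constraint occurs in exactly one.

In the no-case, Raz's parallel repetition theorem~\cite{Raz} shows that every labeling satisfies at most a $2^{-\Omega(\ell)}$ fraction of the constraints. Given a depth $d$, we choose $\ell=O(d)$ so that this fraction is at most $27^{-d}$.

\subsection{A Recursive Network}

We define networks $Z_0,\dots,Z_d$ with poles $s$ and $t$. Each edge $e$ has a \emph{height} $a_e$ and a \emph{width} $w_e$, written $(a_e,w_e)$. The network $Z_0$ is a single edge $(1,1)$. The network $Z_k$ consists of:
\begin{itemize}
\item an \emph{entrance edge} $ss'$ with parameters $(1,1)$;
\item for each question $x$, a \emph{question edge} with parameters $(1,\delta(x))$, which joins a node $x$ to $s'$ if $x$ is a left question and to $t$ otherwise;
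\item for each $\sigma\in\Sigma_x$, a \emph{label edge} from $x$ to a node $(x,\sigma)$, with parameters $(1/|\Sigma_x|,\delta(x))$;
\item for each constraint $xx'$ and consistent pair $\sigma,\sigma'$, a copy of $Z_{k-1}$ with poles $(x,\sigma)$ and $(x',\sigma')$, in which heights are divided by $D$ and widths by $|\mathcal{C}|$.
\end{itemize}
There are $D|\mathcal{C}|$ copies, and $\delta$ sums to $1$ on each side. By induction,
\begin{equation}\label{eq:area}
\sum_{e\in Z_k}a_ew_e=5k+1 .
\end{equation}
The numbers $a_eD^k$ and $w_e|\mathcal{C}|^k$ are integers.

\begin{lemma}\label{lem:yes}
In the yes-case, the edges of $Z_k$ can be given sets $R_e\subseteq\{1,\dots,D\}^k$ and $C_e\subseteq\mathcal{C}^k$, of densities $a_e$ and $w_e$, such that every pair $(u,v)$ has an $s$--$t$ path of edges with $u\in R_e$ and $v\in C_e$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. For $k\ge1$, the coordinate $u_1$ names one of the $D$ labelings, and $v_1$ names a constraint. The entrance edge admits all $u$ and $v$. The question edge of $x$ admits all $u$, and those $v$ with $x\in v_1$. The label edge of $(x,\sigma)$ admits the same $v$, and those $u$ for which $u_1$ gives $x$ the label $\sigma$.

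An edge inside a copy requires $v_1$ to be the constraint of the copy. It requires $u_1$ to be the unique labeling that uses the copy's pair of labels. The other coordinates are restricted recursively. The densities are as claimed, and $(u,v)$ is routed through the copy determined by $u_1$ and $v_1$.
\end{proof}

In the rest of this section, flows are ordinary real-valued $s$--$t$ flows.

\begin{lemma}\label{lem:no}
In the no-case, let $k\le d$ and let $X$ be a set of edges of $Z_k$. With the widths as capacities, the maximum flow in $X$ is at most $w(X)/3^k$.
\end{lemma}
\begin{proof}
We use induction on $k$; the case $k=0$ is clear. If the entrance edge is not in $X$, the flow is zero. Otherwise decompose a maximum flow into simple paths. Each path traverses an odd number of copies of $Z_{k-1}$. Let $X'$ be the part of $X$ inside the copies, and let $\omega$ be the total width of the top-level label edges in $X$. Then $w(X)\ge w(X')+\omega+1$.

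By induction, the amounts traversing the individual copies, in either direction, sum to at most $w(X')/3^{k-1}$. So the paths that traverse three or more copies carry at most $w(X')/3^k$.

Any other path has the form $s,s',x,(x,\sigma),\dots,(x',\sigma'),x',t$. Call a question \emph{crowded} if more than $3^d$ of its label edges are in $X$. The question edges of crowded questions have total width at most $\omega/3^d$. This bounds the flow on those paths for which $x$ or $x'$ is crowded.

Give each uncrowded question a uniformly random label among those whose edges are in $X$, if there are any. A copy used by one of the remaining paths has both of its labels chosen with probability at least $9^{-d}$. At most $27^{-d}|\mathcal{C}|$ constraints are satisfied, so there are at most $3^{-d}|\mathcal{C}|$ such copies. Each carries at most $1/|\mathcal{C}|$, the width of its first edge.

The total flow is thus at most $w(X')/3^k+(\omega+1)/3^d\le w(X)/3^k$.
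\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instance} Let $Z_d$ have $m$ edges, and put $W=3^d$. The \emph{heavy} terminals are $A=\{1,\dots,D\}^d$, with both bounds equal to $W$. The \emph{light} terminals are $B=\mathcal{C}^d\times\{1,\dots,2mW^2|A|\}$, with both bounds equal to $1$. Attach each heavy terminal to $s$ by a link of capacity $2W$, and each light terminal to $t$ by a link of capacity $2$.

Replace each edge $e$ of $Z_d$ by two parts in series. The first is one \emph{thick link} of capacity $2Wa_e|A|$. The second consists of $w_e|B|$ parallel \emph{thin paths}, each made of two links of capacity $2$. The benefit is $1$. The construction takes time $n^{O(d^2)}$, and $N=n^{O(d^2)}$.

\paragraph{The yes-case} Take the sets of Lemma~\ref{lem:yes}, and ext each $C_e$ to $B$ by ignoring the last coordinate. Give each $v\in C_e$ its own thin path in $e$. Route each heavy--light pair, in both directions, along the path from the lemma. Route pairs of heavy terminals through $s$, and pairs of light terminals through $t$.

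Every path through the thick link of $e$ has an end in $R_e$, so the link carries at most $2Wa_e|A|$. Every other link is used only by the traffic of one terminal, and its capacity is twice that terminal's bound. The congestion is at most $1$.

\paragraph{The no-case} Suppose an embedding has congestion $\lambda\le(3/2)^d$, where $d\ge2$. Then $2\lambda<W$. Consider only the paths from $A$ to $B$, and take the sets of Lemma~\ref{lem:cover}, restricted to senders in $A$ and receivers in $B$.

On a thin link, the sender set is empty and the receiver set has size at most $2\lambda$. On the thick link of $e$, the sets $R_e$ and $C_e$ satisfy
\[
|R_e|\le2\lambda a_e|A|
\qquad\text{and}\qquad
|C_e|\le2\lambda W|A|\le W^2|A| .
\]
Call a light terminal \emph{clean} if it lies in none of these $m$ sets $C_e$. At least half of $B$ is clean.

For $u\in A$, let $X_u=\{e:u\in R_e\}$. By~\eqref{eq:area}, the average of $w(X_u)$ is at most $2\lambda(5d+1)$. Fix a terminal $u$ that meets this bound.

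The paths from $u$ to clean terminals are simple, so they traverse whole edges of $Z_d$. All these edges lie in $X_u$. At most $2\lambda w_e|B|$ of the paths traverse $e$, since each thin path serves at most $2\lambda$ receivers. Giving each path the value $1/(2\lambda|B|)$ yields a flow of value at least $1/(4\lambda)$ in $X_u$. By Lemma~\ref{lem:no},
\[
\frac1{4\lambda}\le\frac{2\lambda(5d+1)}{3^d},
\qquad\text{so}\qquad
\lambda^2\ge\frac{3^d}{8(5d+1)} .
\]
For large $d$ this contradicts $\lambda^2\le(9/4)^d$. Hence the minimum congestion exceeds $(3/2)^d$.

\paragraph{The choice of $d$} For (i), take $d$ to be a large constant.

For (ii), take $d=\lceil(\log n)^{1/\varepsilon}\rceil$. The reduction runs in quasi-polynomial time. Since $\log N=O(d^{2+\varepsilon})$, we have $(\log N)^{1/2-\varepsilon}=o(d)$.

For (iii), start from a 3-SAT formula with $n_0$ variables, so that $n=n_0^{O(1)}$, and take $d=\lceil n_0^{1/3}\rceil$. Then $\log N=O(d^2\log d)=o(n_0)$, and $\sqrt{\log N/\log\log N}=O(d)$. For small enough $\gamma$, a polynomial-time distinguisher would solve 3-SAT in time $2^{o(n_0)}$.

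Finally, present this one request to an $(\alpha,g)$-competitive algorithm. It must accept in the yes-case, and it cannot accept in the no-case. So it distinguishes the two cases.\qed

\section{Discussion}\label{sec:disc}

With unlimited computation, single-path hose VNets can be embedded online with logarithmic augmentation~\cite{EMSS}. Theorem~\ref{thm:lower} shows that, under its assumptions~(ii) or~(iii), no efficient oracle comes within a polylogarithmic factor of the capacities, even if costs are ignored. Theorem~\ref{thm:upper} gives an efficient algorithm that is nearly the best possible. Both bounds reflect the same tradeoff, in which roughly $\sqrt{\log N}$ scales each contribute a multiplicative loss.

A factor $O(\log\log N)$ remains between the two exponents. Our algorithm loses a polylogarithmic factor per scale, while the lower bound forces only a constant. We have also treated only permanent requests and edge capacities. Durations and router loads, both considered in~\cite{EMSS}, are not covered. Finally, the algorithm competes with tree embeddings, since they are single-path embeddings, but its own output need not be a tree.

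\end{document}
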